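# On the Necessity of Partial Excitation for Robust Least Squares Learning with Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Persistent Excitation (PPE) is known to allow parameter estimates that are both bounded under bounded noise and optimal for a least squares cost with forgetting factor $\beta$. This paper proves a converse for bounded, uniformly continuous regressors in continuous time, with noise on the measurement only. Some estimator stays bounded and within a constant factor of the optimal cost if and only if the regressor is PPE up to a transient $\psi$ with $\int_0^\infty e^{\beta t}\|\psi\|^2dt<\infty$. Necessity covers nonlinear and noncausal estimators. Sufficiency is attained by one linear algorithm, which forgets the prior at half the rate of the data and finds the excited subspace without a rank test. The exact least squares estimate is robust if and only if the same decomposition holds with $\int_0^\infty e^{\beta t}\|\psi\|dt<\infty$. A criterion for white noise and a lower bound on the noise gain are also given. For a stable plant driven from rest by too few sinusoids, the results give two sharp limits on the forgetting factor.

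## I. Introduction

Least squares with exponential forgetting is a basic tool in system identification and adaptive control [2]. Under persistent excitation (PE), it converges exponentially and tolerates bounded noise [3]–[5]. Without PE, adaptive algorithms can drift or burst [6]. Drift of the gradient algorithm under decaying excitation was analyzed in [7], and bursting perturbations for a broad class of algorithms were constructed in [8].

Several works ask how much excitation is needed to recover the whole parameter vector. PE is close to necessary for exponential convergence [3]. Without forgetting, a weaker condition is necessary and sufficient for asymptotic convergence [9], and it can be weakened further by letting the regularization fade [10]. These conditions concern convergence on noise-free data.

A second line of work estimates the parameter in a subspace [11]–[13]. Mejia Uzeda and Broucke [14] identified a class of regressors that split into a PE part and a non-PE part. Closest to the present paper, Cao, Wang, Guay, Wang, Duan, and Polycarpou [1] formulated the *Partial Persistent Excitation* (PPE) condition. Under it, they showed that the least squares solution is bounded for bounded noise, and they designed an algorithm that converges to this solution. They also pointed out that the usual robust modifications of least squares give up optimality.

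This raises a converse question: **for which regressors can any estimator be both robust and optimal, at least up to a constant factor?** PPE confines the regressor to one fixed subspace, so it looks far from necessary. One might expect a good estimator to cope with a slowly turning subspace, or with excitation that returns after longer and longer pauses. No characterization appears to be available, even for the least squares estimate itself.

For bounded, uniformly continuous regressors and a fixed forgetting factor, this paper makes the following contributions.

1. A robust and near-optimal estimator exists if and only if the regressor is PPE up to a transient of finite exponentially weighted energy (Theorems 1 and 2). The fixed subspace assumed in [1] is therefore forced by the two requirements.
2. One linear algorithm, with no tuning parameter beyond those of the cost, is robust and near-optimal whenever any estimator is (Theorem 2).
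3. For regressors with $m$ bounded derivatives, the noise gain of every near-optimal estimator is bounded below by a negative power of the excitation level. The critical exponent is $m/(2m+1)$ (Theorem 3).
4. Necessary and sufficient conditions are given for robustness of the exact least squares estimate, under bounded noise and under white noise (Theorem 4).

Section II formulates the problem. Section III treats arbitrary estimators, and Section IV treats exact least squares. Section V applies the results to system identification, and Section VI concludes. The proofs are in Section VII.

### Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and the supremum over time by $\|\cdot\|_\infty$. For a signal $f$, let
$$\langle f\rangle=\int_0^t e^{-\beta(t-\tau)}f(\tau)\,d\tau .$$
The letter $c$ denotes positive constants that are independent of time and of the measurement, and that may change from line to line. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Matrix blocks of size zero are omitted.

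## II. Preliminaries

### A. Problem Formulation

Consider the regression model
$$z(t)=\phi^\top(t)\theta+\varepsilon(t),\qquad t\ge0, \tag{1}$$
where $\theta\in\mathbb R^n$ is constant and the noise $\varepsilon$ is bounded and continuous. The following assumption holds throughout, unless stated otherwise.

**Assumption 1.** The regressor $\phi$ is bounded and uniformly continuous.

A bounded regressor with a bounded derivative satisfies this assumption. Fix $\alpha,\beta>0$ and a prior estimate $\hat\theta_0$. The cost function of [1] is
$$J_t(\vartheta)=\tfrac12\big\langle (z-\phi^\top\vartheta)^2\big\rangle+\tfrac12a(t)\|\vartheta-\hat\theta_0\|^2,\qquad a(t)=\alpha e^{-\beta t}. \tag{2}$$
With $Q=\langle\phi\phi^\top\rangle$ and $\bar z=z-\phi^\top\hat\theta_0$, its minimum $J_t^*$ is attained at
$$\theta^*(t)=\hat\theta_0+(Q+aI)^{-1}\langle\phi\bar z\rangle . \tag{3}$$
In exact arithmetic, this is the output of standard recursive least squares with initial covariance $\alpha^{-1}I$.

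An *estimator* is any map that assigns a function $\hat\theta:[0,\infty)\to\mathbb R^n$ to each bounded continuous $z$. It may be nonlinear, noncausal, and designed with full knowledge of $\phi$.

**Definition 1 (Robustness and Near-Optimality).** An estimator is *robust* if $\hat\theta$ is bounded for each bounded continuous $z$. It is *$\kappa$-optimal* if $J_t(\hat\theta(t))\le\kappa J_t^*$ for all such $z$ and all $t$. It is *near-optimal* if it is $\kappa$-optimal for some $\kappa\ge1$.

**Problem 1.** Find all regressors that admit a robust and near-optimal estimator, and all regressors for which $\theta^*$ is robust.

**Definition 2 (Partial Persistent Excitation [1]).** A regressor $\phi$ is *PPE* with orthogonal projection $\Phi$ if, for some $T,k_a,k_b>0$,
$$k_a\Phi\le\int_t^{t+T}\phi(\tau)\phi^\top(\tau)\,d\tau\le k_b\Phi,\qquad\forall t\ge0 .$$

**Definition 3 (PPE up to a Transient).** A regressor $\phi$ is *PPE up to a transient* if, for some orthogonal projection $\Phi$, the signal $\Phi\phi$ is PPE with projection $\Phi$ and $\psi=(I-\Phi)\phi$ tends to zero.

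This is the decomposition of [14] with a vanishing non-PE part. The projection is unique, since $\operatorname{Ker}\Phi=\{v:\phi^\top v\to0\}$. The cases $\Phi=0$ and $\Phi=I$ are allowed. Let the columns of $N_d$ and $N_u$ be orthonormal bases of $\operatorname{Im}\Phi$ and $\operatorname{Ker}\Phi$, and put $\phi_d=N_d^\top\phi$ and $\phi_u=N_u^\top\phi$.

The answer to Problem 1 involves two conditions.

- **(C1)** $\phi$ is PPE up to a transient, and $\int_0^\infty e^{\beta t}\|\psi(t)\|\,dt<\infty$.
- **(C2)** $\phi$ is PPE up to a transient, and $\int_0^\infty e^{\beta t}\|\psi(t)\|^2dt<\infty$.

PPE implies (C1), and (C1) implies (C2).

### B. Supporting Lemmas

Define
$$M(t)=e^{\beta t}(Q+aI)=\alpha I+\int_0^te^{\beta\tau}\phi\phi^\top d\tau,\qquad \|v\|_t^2=v^\top M(t)v .$$
The matrix $M$ and its eigenvalues $\mu_1\ge\dots\ge\mu_n$ are continuous and nondecreasing in $t$. Let $D_t(\vartheta)=(2e^{\beta t}J_t(\vartheta))^{1/2}$. This is a weighted Hilbert norm of the pair $(z-\phi^\top\vartheta,\ \hat\theta_0-\vartheta)$, so the triangle inequality gives
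$$|D_t(\vartheta)-D_t(\vartheta')|\le\|\vartheta-\vartheta'\|_t\le D_t(\vartheta)+D_t(\vartheta'). \tag{4}$$

**Remark 1.** An estimator is near-optimal exactly when it obeys the classical Lyapunov bound of least squares up to a constant:
$$(\hat\theta-\theta)^\top(Q+aI)(\hat\theta-\theta)\le c\big(a\|\theta-\hat\theta_0\|^2+\langle\varepsilon^2\rangle\big)\qquad\text{for all }\theta,\varepsilon,t .$$
Both directions follow from (4). To derive near-optimality from the bound, fix $t$ and regard $z$ as generated by the constant parameter $\theta^*(t)$.

**Lemma 1.** *Condition (C2) holds with $\operatorname{rank}\Phi=r$ if and only if $\liminf_{t\to\infty}e^{-\beta t}\mu_i(t)>0$ for $i\le r$ and $\mu_i$ is bounded for $i>r$. In that case $M(t)\ge ce^{\beta t}\Phi$ for all $t\ge0$.*

The next lemma is the main tool. If (C2) fails, some direction acquires almost all of its information during an interval on which the regressor is uniformly small in that direction.

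**Lemma 2.** *Suppose (C2) fails. Then there are times $t_j>s_j\to\infty$, vectors $v_j$, and unit eigenvectors $\zeta_j$ of $M(t_j)$ with eigenvalues $\lambda_j\to\infty$, such that*
$$\|v_j-\zeta_j\|\to0,\qquad \frac{\|v_j\|_{s_j}^2}{\lambda_j}\to0,\qquad \lambda_je^{-\beta s_j}\to0,\qquad \sup_{[s_j,t_j]}|\phi^\top v_j|\to0 .$$

**Lemma 3.** *Let $\phi$ be bounded and measurable, and let $\Phi\phi$ be PPE with projection $\Phi$. Fix $\gamma>0$ and put*
$$p=\alpha e^{-\gamma t},\quad \Delta=\langle\|\psi\|\rangle,\quad A=\langle\phi_d\phi_d^\top\rangle+pI,\quad B=\langle\phi_d\phi_u^\top\rangle,\quad H=N_u-N_dA^{-1}B .$$
*Then $A$ and $A^{-1}$ are bounded, $B=O(\Delta)$, and there is a symmetric matrix $\Sigma(t)$ with*
$$(Q+pI)^{-1}=N_dA^{-1}N_d^\top+H\Sigma^{-1}H^\top,\qquad pI\le\Sigma\le\big(p+\langle\|\psi\|^2\rangle\big)I . \tag{5}$$
*Moreover, every bounded scalar signal $f$ satisfies*
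$$\big\|(Q+pI)^{-1}\langle\phi f\rangle-N_dA^{-1}\langle\phi_df\rangle\big\|\le c\,\frac{\Delta}{p}\,\|f\|_\infty . \tag{6}$$

The lemmas are proved in Section VII-A.

## III. Robust and Near-Optimal Parameter Learning

This section shows that (C2) is necessary, gives an algorithm for which it is sufficient, and then bounds the noise gain.

### A. Necessity of Partial Excitation

**Theorem 1.** *Suppose Assumption 1 holds and (C2) fails. For every $\bar\varepsilon>0$, there are times $t_j\to\infty$ and a smooth noise $\varepsilon$, with $\|\varepsilon\|_\infty\le\bar\varepsilon$ and $\varepsilon(t)\to0$, such that*
$$\frac{J_{t_j}^*}{J_{t_j}(\hat\theta(t_j))}\to0$$
*for every $\theta$, every $\hat\theta_0$, and every bounded function $\hat\theta$. In particular, no estimator is both robust and near-optimal.*

The proof is in Section VII-B. The theorem applies, for example, to the slowly turning regressor $\operatorname{col}(\cos\ln(1+t),\sin\ln(1+t))$. It also applies to a train of identical smooth pulses separated by gaps of unbounded length.

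**Remark 2.** Uniform continuity cannot be replaced by smoothness. Let a smooth scalar $\phi$ with values in $[0,1]$ equal $0$ and $1$ alternately on intervals of growing length. Make the transitions so short that $\int_0^\infty e^{\beta t}(\phi-\phi^2)dt\le\alpha$. Then $\int_0^te^{\beta\tau}\phi\,d\tau\le M(t)$, so $|\theta^*-\hat\theta_0|\le\|\bar z\|_\infty$, although (C2) fails.

### B. Parameter Learning Algorithm

Let $\rho(t)=\alpha e^{-\beta t/2}$, and consider
$$\begin{aligned}
\dot{\hat\theta}&=\Omega\phi\,(z-\phi^\top\hat\theta)-\tfrac\beta2(I-P)(\hat\theta-\hat\theta_0),&\hat\theta(0)&=\hat\theta_0,\\
\dot\Omega&=\beta\Omega-\Omega\big(\phi\phi^\top+\tfrac\beta2\rho I\big)\Omega,&\Omega(0)&=\alpha^{-1}I,\\
P&=I-\rho\,\Omega .
\end{aligned} \tag{7}$$
Differentiation shows that its solution is
$$\Omega=(Q+\rho I)^{-1},\qquad\hat\theta=\hat\theta_0+\Omega\langle\phi\bar z\rangle . \tag{8}$$
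Thus (7) differs from (3) only in that the prior is forgotten at half the rate of the data.

Fading regularization is studied in [10], without forgetting of the data. The last term of the update for $\hat\theta$ acts as a leakage in the non-PE subspace, as in the $\mu$-modification [13]. The new points are the rate $\beta/2$ and the following guarantee.

**Theorem 2.** *Suppose Assumption 1 and (C2) hold. There are constants $c$ and $\kappa$, depending only on $\phi$, $\alpha$, and $\beta$, such that algorithm (7) has the following properties.*

1. *$\|P(t)-\Phi\|\le ce^{-\beta t/2}$.*
2. *$(I-\Phi)(\hat\theta(t)-\hat\theta_0)\to0$, and*
$$\|\hat\theta(t)-\Phi\theta-(I-\Phi)\hat\theta_0\|\le ce^{-\beta t/2}\|\theta-\hat\theta_0\|+c\|\varepsilon\|_\infty .$$
3. *$J_t(\hat\theta(t))\le\kappa J_t^*$ for all $t$, and $J_t(\hat\theta(t))-J_t^*\to0$.*

**Corollary 1.** *Under Assumption 1, the following statements are equivalent.*

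1. *Some estimator is robust and near-optimal.*
2. *Condition (C2) holds.*
3. *Algorithm (7) is robust and near-optimal.*
4. *For every $\kappa>1$, some causal estimator is robust and $\kappa$-optimal.*

Both results are proved in Section VII-C.

**Remark 3.** No other exponential rate works for all regressors satisfying (C2). Replace $\rho$ in (8) by $\alpha e^{-\gamma t}$, and take $n=1$ and $\bar z\equiv1$.

- If $0\le\gamma<\beta/2$, take $\phi\equiv1$. Then $J_t(\hat\theta)\ge ce^{-2\gamma t}$ for large $t$, while $J_t^*\le a/2$. Near-optimality fails.
- If $\gamma>\beta/2$, take $\phi=e^{-\nu t}$ with $\beta/2<\nu<\min\{\beta,\gamma\}$. Then $\hat\theta$ grows like $e^{(\min\{\beta,\gamma\}-\nu)t}$. Robustness fails.

**Remark 4.** Algorithm (7) needs no knowledge of $\Phi$, of its rank, or of the excitation level. However, $\Omega$ grows like $e^{\beta t/2}$ on $\operatorname{Ker}\Phi$, whereas the algorithm of [1] keeps its gain matrix bounded under exact PPE. Theorem 2 makes no claim about rounding errors.

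### C. Noise Gain and Excitation Level

Under (C2) with $\Phi\ne0$, define the excitation level and the noise gain of an estimator by
$$\ell=\liminf_{t\to\infty}\lambda_{\min}(N_d^\top QN_d)>0,\qquad g=\limsup_{t\to\infty}\ \sup_{\|\varepsilon\|_\infty\le1}\|\hat\theta(t)-\theta\|,$$
where $g$ is evaluated at $\theta=\hat\theta_0$. The lower bound below holds for each individual regressor.

**Theorem 3.** *Suppose (C2) holds with $\Phi\ne0$. Let $\|\phi\|_\infty\le\bar\phi$, and let $\phi^{(m-1)}$ be Lipschitz with constant $\bar\phi$ for an integer $m\ge1$. Put $\omega=m/(2m+1)$. For every $\eta\in(0,1)$, every $\kappa$-optimal estimator satisfies*
$$g\ge c_0\,\ell^{-(1-\eta)\omega},$$
*where $c_0>0$ depends only on $n,m,\beta,\bar\phi,\kappa,\eta$. The number $\omega$ cannot be replaced by a larger one. Algorithm (7) satisfies $g\le(\beta\ell)^{-1/2}$.*

The proof is in Section VII-D.

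## IV. Robustness of the Exact Least Squares Estimate

Corollary 1 covers every $\kappa>1$. The case $\kappa=1$ requires a faster transient.

Unit white noise is also considered in this section. In that case $\varepsilon\,d\tau$ in (3) is replaced by a Wiener increment, and the total variance of $\theta^*(t)$ is
$$V(t)=\int_0^te^{2\beta\tau}\|M^{-1}(t)\phi(\tau)\|^2d\tau .$$

**Theorem 4.** *Suppose Assumption 1 holds.*

1. *The estimate $\theta^*$ is robust if and only if (C1) holds. In that case $\|\theta^*-\hat\theta_0\|_\infty\le c\|\bar z\|_\infty$.*
2. *The variance $V$ is bounded if and only if $\phi$ is PPE up to a transient and*
$$\int_0^\infty e^{2\beta t}\|\psi\|^2dt<\infty,\qquad\sup_{t\ge0}\Big\|\int_0^te^{\beta\tau}\Phi\phi\,\psi^\top d\tau\Big\|<\infty . \tag{9}$$

The proof is in Section VII-E.

## V. Application in System Identification

Consider the identification problem of [1, Application 1], written with transfer functions. The plant is $y=\frac{b(s)}{f(s)}u$, where $f$ is monic and Hurwitz of degree $n_F$, $\deg b<n_F$, and $b$ and $f$ are coprime. For a monic Hurwitz polynomial $w$ of degree $n_F$, the regressor is
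$$\phi=\operatorname{col}\Big(\frac{s^{n_F-1}}{w}u,\dots,\frac1wu,\ \frac{s^{n_F-1}}{w}y,\dots,\frac1wy\Big). \tag{10}$$
The plant and the filters start from rest, and the noise enters $z$ only.

Let $u$ be a sum of $k$ sinusoids with nonzero amplitudes and distinct positive frequencies, where $1\le k<n_F$. Its Laplace transform is $\nu(s)/\pi(s)$ in lowest terms, with $\deg\nu<\deg\pi=2k$. Let $-\sigma$ be the largest real part of a pole of $\nu/(wf)$. Such a pole exists because $\deg\nu<2n_F$. In the absence of cancellation, $\sigma$ is the slowest decay rate of the plant and the filter.

**Theorem 5.** *In this setting, the regressor (10) is not PPE, but it is PPE up to a transient with $\operatorname{rank}\Phi=2k$. Moreover:*

1. *If $\beta<\sigma$, then $\theta^*$ is robust and has bounded variance.*
2. *If $\sigma\le\beta<2\sigma$, then $\theta^*$ is not robust and has unbounded variance, while algorithm (7) is robust and near-optimal.*
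3. *If $\beta\ge2\sigma$, then no estimator is both robust and near-optimal.*

The proof is in Section VII-F.

**Numerical Example.** The data used in [1] are
$$f=(s+0.5)(s^2+2s+10),\qquad w=(s+1)(s^2+3s+6.25),\qquad b=s^2-5s+9,$$
with $u=10\sum_{j=1}^k\sin((2j-1)t+2j)$. For $k=1$ and $k=2$, the transform of $u$ at $s=-0.5$ is approximately $-6.97$ and $-8.68$. The slowest pole is therefore not cancelled, and $\sigma=0.5$.

Hence least squares is robust exactly for $\beta<0.5$, and robust near-optimal learning is possible exactly for $\beta<1$. The value $\beta=1$ chosen in [1] is the smallest for which it is impossible. This does not contradict [1]. Its theorems assume exact PPE, while its simulations discard small singular values of $Q$ and add the noise to $y$.

## VI. Conclusion

For bounded, uniformly continuous regressors, PPE up to a fast transient is exactly what makes robustness compatible with near-optimality for the discounted least squares cost. The critical decay rate of the transient is $\beta$ for exact optimality and $\beta/2$ for optimality within any factor greater than one. Forgetting the prior at rate $\beta/2$ gives a robust and near-optimal estimator whenever one exists.

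Noise in the regressor is not treated here. Discrete time also remains open, and Remark 2 suggests that the answer there is different.

## VII. Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Assume (C2). Then
$$\|(I-\Phi)v\|_t\le c\|v\|\le c\|v\|_t,$$
and hence $\|\Phi v\|_t\le c\|v\|_t$. Also $\|\Phi v\|_t^2\ge ce^{\beta t}\|\Phi v\|^2$. This follows from PPE on $[t-T,t]$ when $t\ge T$, and from the term $\alpha I$ when $t<T$. Thus $M\ge ce^{\beta t}\Phi$, while the quadratic form of $M$ is bounded on the unit sphere of $\operatorname{Ker}\Phi$. The Courant–Fischer theorem gives the eigenvalue bounds.

Conversely, assume the eigenvalue bounds, and let $\bar\mu$ bound $\mu_i$ for $i>r$. Let $E(t)$ be the orthogonal projection onto the span of the last $n-r$ vectors of an ordered orthonormal eigenbasis of $M(t)$. Along some sequence $t\to\infty$, it converges to an orthogonal projection, denoted $I-\Phi$. For $s\le t$, monotonicity gives $\|E(t)v\|_s^2\le\bar\mu\|v\|^2$. Therefore
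$$\|(I-\Phi)v\|_s^2\le\bar\mu\|v\|^2\qquad\text{for all }s .$$
This is the integral bound in (C2), and Barbalat's lemma gives $\psi\to0$.

For a unit vector $d\in\operatorname{Im}\Phi$, the space $\operatorname{Ker}\Phi\oplus\mathbb Rd$ has dimension $n-r+1$. It therefore contains a unit vector $v$ with $\|v\|_t^2\ge\mu_r(t)$, which gives $\|d\|_t\ge\sqrt{\mu_r(t)}-\sqrt{\bar\mu}$. Hence $\langle\phi_d\phi_d^\top\rangle\ge2k_aI$ for some $k_a>0$ and all $t\ge t_1$. Choose $T\ge t_1$ with $\|\phi\|_\infty^2e^{-\beta T}/\beta\le k_a$. Then $\int_{t-T}^t\phi_d\phi_d^\top d\tau\ge k_aI$ for all $t\ge T$. The upper PPE bound follows from boundedness. ∎

*Proof of Lemma 2.* **Step 1:** Choose the times. Let $r$ be the number of indices $i$ with $\liminf e^{-\beta t}\mu_i>0$. By Lemma 1, $r<n$ and $\mu=\mu_{r+1}$ tends to infinity. By the definition of $r$, there are $s_j\to\infty$, with $s_j\ge1$, and $\epsilon_j\in(0,1)$ such that
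$$\mu(s_j)=\epsilon_j^2e^{\beta s_j},\qquad\epsilon_j\to0 .$$
By continuity, there is $t_j>s_j$ with $\lambda_j:=\mu(t_j)=\epsilon_je^{\beta s_j}$. Then $\lambda_j\to\infty$ and $\lambda_je^{-\beta s_j}\to0$.

**Step 2:** Choose the vectors. Let $\zeta_j$ be a unit eigenvector of $M(t_j)$ for $\lambda_j$. Put $v_j=E(s_j)\zeta_j$, with $E$ as in the preceding proof. Then
$$\|v_j\|_{s_j}^2\le\mu(s_j)=\epsilon_j\lambda_j .$$
If $r=0$, then $v_j=\zeta_j$. Otherwise,
$$\mu_r(s_j)\|\zeta_j-v_j\|^2\le\|\zeta_j\|_{s_j}^2\le\|\zeta_j\|_{t_j}^2=\epsilon_je^{\beta s_j}.$$
Since $\mu_r(s_j)\ge ce^{\beta s_j}$, it follows that $\|\zeta_j-v_j\|\to0$.

**Step 3:** Prove uniform smallness. The functions $f_j=\phi^\top\zeta_j$ have a common modulus of continuity, and
$$\int_{s_j-1}^{t_j}f_j^2\,d\tau\le e^{-\beta(s_j-1)}\lambda_j=e^\beta\epsilon_j\to0 .$$
Fix $\delta>0$. If $|f_j(\tau)|\ge2\delta$ at some $\tau\in[s_j,t_j]$, then $|f_j|\ge\delta$ on $[\tau-h,\tau]$, where $h\in(0,1]$ is independent of $j$. This is impossible for large $j$. Hence $\sup_{[s_j,t_j]}|f_j|\to0$. The same holds for $\phi^\top v_j$ by Step 2 and the boundedness of $\phi$. ∎

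*Proof of Lemma 3.* One has $A\ge k_ae^{-\beta T}I$ for $t\ge T$, and $A\ge\alpha e^{-\gamma T}I$ for $t<T$. The upper bounds on $A$ and $B$ follow from the boundedness of $\phi$. Block inversion in the basis $[N_d\ N_u]$ gives the identity in (5), with
$$\Sigma=pI+\langle\phi_u\phi_u^\top\rangle-B^\top A^{-1}B .$$
The upper bound on $\Sigma$ is immediate. The lower bound follows from $\Sigma^{-1}=N_u^\top(Q+pI)^{-1}N_u\le p^{-1}I$. Finally, $H$ is bounded and $\|H^\top\langle\phi f\rangle\|\le c\Delta\|f\|_\infty$, which gives (6). ∎

### B. Proof of Theorem 1

The noise is built by the classical gliding hump method. Each hump imitates a large change of the parameter.

**Step 1:** Construct the noise. Pass to a subsequence in Lemma 2 such that, with $t_0=0$,
$$s_j>t_{j-1},\qquad\lambda_j\ge e^{\beta t_{j-1}},\qquad\sup_{[s_j,t_j]}|j\phi^\top v_j|\le\bar\varepsilon/j .$$
By truncation and mollification, choose a smooth $\varepsilon_j$, compactly supported in $(s_j,t_j)$, such that $|\varepsilon_j|\le\bar\varepsilon/j$ and
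$$\int_{s_j}^{t_j}e^{\beta\tau}(\varepsilon_j-j\phi^\top v_j)^2d\tau\le1 .$$
The noise $\varepsilon=\sum_j\varepsilon_j$ is smooth, is bounded by $\bar\varepsilon$, and tends to zero.

**Step 2:** Bound the optimal cost. Put $\vartheta_j=\theta+jv_j$. Since $\varepsilon=0$ on $[t_{j-1},s_j]$,
$$D_{s_j}(\theta)^2\le\alpha\|\theta-\hat\theta_0\|^2+\bar\varepsilon^2e^{\beta t_{j-1}}/\beta=O(\lambda_j).$$
On $[s_j,t_j]$, the residual $z-\phi^\top\vartheta_j$ equals $\varepsilon_j-j\phi^\top v_j$. Hence (4) and Lemma 2 give
$$D_{t_j}(\vartheta_j)\le D_{s_j}(\vartheta_j)+1\le D_{s_j}(\theta)+j\|v_j\|_{s_j}+1=o\big(j\sqrt{\lambda_j}\big).$$

**Step 3:** Bound the cost of a bounded estimate. Since $\zeta_j^\top v_j\to1$ and $\hat\theta$ is bounded,
$$\|\vartheta_j-\hat\theta(t_j)\|_{t_j}\ge\sqrt{\lambda_j}\,\big|\zeta_j^\top(\vartheta_j-\hat\theta(t_j))\big|=(1+o(1))\,j\sqrt{\lambda_j}.$$
By (4) and Step 2, $D_{t_j}(\hat\theta(t_j))\ge(1-o(1))j\sqrt{\lambda_j}$. Since $J^*_{t_j}\le J_{t_j}(\vartheta_j)$, the ratio in the theorem tends to zero. ∎

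### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* **Step 1:** Prove statement 1. Condition (C2) gives $\langle\|\psi\|^2\rangle=O(\rho^2)$. Moreover,
$$e^{\beta t/2}\Delta=\int_0^te^{-\beta(t-\tau)/2}\,e^{\beta\tau/2}\|\psi(\tau)\|\,d\tau$$
is a convolution of two square-integrable functions. Hence $\Delta/\rho$ is bounded and tends to zero. Lemma 3 with $p=\rho$ gives $H=N_u+O(\rho)$ and $\rho\Sigma^{-1}=I+O(\rho)$. By (5), $\rho\Omega=I-\Phi+O(\rho)$.

**Step 2:** Prove statement 2. By (1) and (8),
$$\hat\theta-\hat\theta_0=P(\theta-\hat\theta_0)+\Omega\langle\phi\varepsilon\rangle .$$
By (6), the last term equals $N_dA^{-1}\langle\phi_d\varepsilon\rangle+O(\Delta/\rho)\|\varepsilon\|_\infty$. Both claims now follow from Step 1.

**Step 3:** Prove statement 3. Put $R=Q+aI$, $d=\rho-a\in[0,\rho]$, and $x^*=\theta^*-\hat\theta_0$. Then $\Omega=(R+dI)^{-1}$ and $\hat\theta-\theta^*=-d\,\Omega x^*$. Therefore
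$$2\big(J_t(\hat\theta)-J_t^*\big)=x^{*\top}\big(d^2\Omega R\Omega\big)x^* .$$
An eigenvalue $\lambda$ of $R$ corresponds to the eigenvalue
$$\frac{d^2\lambda}{(\lambda+d)^2}\le\min\{\lambda,\ \rho^2/\lambda\}$$
of $d^2\Omega R\Omega$. By Lemma 1, each $\lambda$ is either $O(a)$ or bounded away from zero. Since $\rho^2=\alpha a$, the minimum is $O(a)$ in both cases. Thus
$$J_t(\hat\theta)-J_t^*\le ca\|x^*\|^2\le2cJ_t^* .$$
Finally, (6) with $p=a$ gives $\|x^*\|\le c(1+\Delta/a)\|\bar z\|_\infty$. Since $\Delta^2/a\to0$, it follows that $a\|x^*\|^2\to0$. ∎

*Proof of Corollary 1.* Theorem 1 gives $1\Rightarrow2$, and Theorem 2 gives $2\Rightarrow3$. Each of 3 and 4 implies 1. It remains to prove $2\Rightarrow4$.

Choose $\delta>0$ with $(1+\delta)^4\le\kappa$, and choose $s$ with $\int_s^\infty e^{\beta\tau}\|\psi\|^2d\tau\le\alpha\delta^2$. Regard $D_t$ as a function of $x=\vartheta-\hat\theta_0$, with residual $\bar z-\phi^\top x$. Define $D'_t$ in the same way, with the same $\bar z$, but with $\phi$ replaced by $\Phi\phi$ after time $s$. Then
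$$|D_t(x)-D_t'(x)|\le\delta\sqrt\alpha\,\|x\|\le\delta\min\{D_t(x),D'_t(x)\}.$$
The minimizer $x'$ of $D_t'$ therefore satisfies $D_t(x')\le(1+\delta)^2\min D_t$. The modified transient has compact support, so (6) with $p=a$ gives $\|x'\|\le c\|\bar z\|_\infty$.

Now let $\hat\theta(t)$ be the point of $\{\vartheta:J_t(\vartheta)\le\kappa J_t^*\}$ closest to $\hat\theta_0$, in the spirit of the discrepancy principle [15]. This estimator is causal and $\kappa$-optimal. It is robust because $\|\hat\theta-\hat\theta_0\|\le\|x'\|$. ∎

### D. Proof of Theorem 3

The proof uses the following case of the Gagliardo–Nirenberg inequality [16]. If $f^{(m-1)}$ is Lipschitz on an interval of length one, then on that interval
$$\|f\|_\infty\le c_m\Big(\int f^2\Big)^{\omega}\big(\|f\|_\infty+\|f^{(m)}\|_\infty\big)^{1-2\omega}. \tag{11}$$
For the lower bound, assume $g<\infty$, fix $g'>g$, and put $L=(1+\sqrt\kappa)^2$.

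**Step 1:** Derive a correction rule. Let $t$ be large. For each continuous $\bar z$ on $[0,t]$ with $|\bar z|\le1$, the estimator supplies a point $\hat\theta_0+x$ with cost at most $\kappa J_t^*$ and $\|x\|\le g'$. By approximation in $L^2$, compactness of the ball, and scaling, every bounded measurable $\bar z$ admits such a point with $\|x\|\le g'\|\bar z\|_\infty$.

Given $v$ and $s<t$, take $\bar z=\phi^\top v$ on $[s,t]$ and $\bar z=0$ before $s$. Then $D_t(\hat\theta_0+v)=\|v\|_s$. By (4), the vector $v'=v-x$ satisfies
$$\|v'\|_t^2\le L\|v\|_s^2,\qquad\|v'-v\|\le g'\sup_{[s,t]}|\phi^\top v| . \tag{12}$$

**Step 2:** Bound the growth of the determinant. Let $r=\operatorname{rank}\Phi$. For large $t$, the first $r$ eigenvalues of $e^{-\beta t}M(t)$ lie in $[\ell/2,\,2\bar\phi^2/\beta]$. The remaining eigenvalues of $M(t)$ converge to positive finite limits. Put $K=8\bar\phi^2/\beta$, so that $K\ge\ell$. For all large $t_0$,
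$$\frac{\det M(t)}{\det M(t_0)}\le\Big(\frac{Ke^{\beta(t-t_0)}}{\ell}\Big)^n,\qquad t\ge t_0 . \tag{13}$$
By the definition of $\ell$, one can choose such a $t_0\ge1$, large enough for Step 1, together with a unit vector $v_0\in\operatorname{Im}\Phi$ satisfying $\|v_0\|_{t_0}^2\le W:=2\ell e^{\beta t_0}$.

**Step 3:** Iterate the correction. Put $\Lambda=(8L)^{n/\eta}$. Suppose $t_j\ge t_0$ and $v_j$ satisfy
$$\|v_j-v_0\|\le\tfrac12(1-2^{-j}),\qquad\|v_j\|_{t_j}^2\le L^jW,\qquad\det M(t_j)\ge\Lambda^j\det M(t_0). \tag{14}$$
This holds for $j=0$. By (13), the number $\xi_j=L^jWe^{-\beta t_j}$ satisfies
$$\xi_j\le2L^j\min\{\ell,\ K\Lambda^{-j/n}\}\le2K^\eta\ell^{1-\eta}8^{-j}. \tag{15}$$

Since $\Phi v_j\ne0$, Lemma 1 gives a time $t_{j+1}>t_j$ with $\|v_j\|^2_{t_{j+1}}=\Lambda L^jW$. All eigenvalues of $M(t_j)^{-1}M(t_{j+1})$ are at least one, and the largest is at least $\Lambda$. So the determinant bound in (14) holds for $j+1$.

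For $\tau\in[t_j,t_{j+1}]$, the integral of $(\phi^\top v_j)^2$ over $[\tau-1,\tau]$ is at most $e^\beta\Lambda\xi_j$. By (11), (15), $\|v_j\|\le3/2$, and $\omega\ge1/3$,
$$\sup_{[t_j,t_{j+1}]}|\phi^\top v_j|\le c_1\ell^{(1-\eta)\omega}2^{-j},$$
where $c_1$ depends only on $n,m,\beta,\bar\phi,\kappa,\eta$.

Suppose that $g'c_1\ell^{(1-\eta)\omega}\le1/4$. Then (12) provides $v_{j+1}$ satisfying (14), so the construction continues for all $j$, and $\xi_j\to0$. But Lemma 1 gives
$$\xi_j\ge e^{-\beta t_j}\|v_j\|_{t_j}^2\ge c\|\Phi v_j\|^2\ge c/4,$$
a contradiction. Letting $g'\downarrow g$ proves the lower bound with $c_0=1/(4c_1)$.

**Step 4:** Prove sharpness. For $T\ge2$, let $\phi$ be scalar and $T$-periodic, equal to $\sin^m(\pi t)$ on $[0,1]$ and to zero on $[1,T]$. The bound $\bar\phi$ can be chosen independently of $T$, and $\ell\asymp e^{-\beta T}$. At time $h\in[0,1]$ after the start of any pulse other than the first,
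$$Q\asymp h^{2m+1}+\ell,\qquad\langle|\phi|\rangle\asymp h^{m+1}+\ell,$$
uniformly in $T$. Between pulses, the ratio of these two quantities is constant. The $1$-optimal estimator $\theta^*$ therefore has $g\le\limsup\langle|\phi|\rangle/Q=O(\ell^{-\omega})$ as $T\to\infty$.

**Step 5:** Prove the upper bound. For a unit vector $v$ and $\|\varepsilon\|_\infty\le1$, the Cauchy–Schwarz inequality gives
$$|v^\top A^{-1}\langle\phi_d\varepsilon\rangle|^2\le v^\top A^{-1}v/\beta .$$
Combining this with (6) for $p=\rho$, and using $\Delta/\rho\to0$, gives $g\le(\beta\ell)^{-1/2}$. ∎

### E. Proof of Theorem 4

**Step 1:** Derive (C2) in both cases. If $\theta^*$ is robust, then (C2) holds by Theorem 1.

Suppose instead that $V\le\bar V$ for some $\bar V>0$, and that (C2) fails. With the sequences of Lemma 2,
$$\int_0^{t_j}e^{2\beta\tau}(\phi^\top\zeta_j)^2d\tau\le\bar V\lambda_j^2 .$$
Define $\tau_j$ by $e^{\beta\tau_j}=2\bar V\lambda_j$. Then $0\le\tau_j\le s_j$ for large $j$, and
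$$\|\zeta_j\|_{\tau_j}^2\ge\lambda_j-e^{-\beta\tau_j}\bar V\lambda_j^2=\lambda_j/2 .$$
On the other hand, $\|M(\tau_j)\|=O(\lambda_j)$, so
$$\|\zeta_j\|_{\tau_j}\le\|v_j\|_{s_j}+O(\sqrt{\lambda_j})\,\|\zeta_j-v_j\|=o(\sqrt{\lambda_j}).$$
This contradiction proves (C2).

**Step 2:** Identify the limit of $M^{-1}$. By monotonicity, $M^{-1}(t)$ converges to a matrix $\Pi$. Under (C2), Lemma 1 gives $\operatorname{rank}\Pi=\dim\operatorname{Ker}\Phi$ and
$$\|\Phi M^{-1}v\|^2\le ce^{-\beta t}v^\top M^{-1}v\to0 .$$
Hence $\operatorname{Im}\Pi=\operatorname{Ker}\Phi$.

**Step 3:** Prove statement 1. Suppose $\theta^*$ is robust. Apply the uniform boundedness principle to the linear maps $\bar z\mapsto\theta^*(t)-\hat\theta_0$ on the space of bounded continuous functions. For every $v$,
$$\sup_t\int_0^te^{\beta\tau}|\phi^\top(\tau)M^{-1}(t)v|\,d\tau<\infty .$$
Fatou's lemma gives $\int_0^\infty e^{\beta\tau}|\phi^\top\Pi v|\,d\tau<\infty$. By Step 2, this is (C1).

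Conversely, (C1) gives $\Delta=O(a)$, and (6) with $p=a$ proves the stated bound.

**Step 4:** Prove statement 2. If $V$ is bounded, Fatou's lemma and Steps 1 and 2 give the first condition in (9).

Now let $\phi$ be PPE up to a transient satisfying that first condition. In (5) with $p=a$, one has $aI\le\Sigma\le caI$ and $\|x\|\le\|Hx\|\le c\|x\|$. The first term of (5) makes a bounded contribution to $\sqrt V$. Hence $V$ is bounded if and only if
$$\int_0^te^{2\beta\tau}\big\|\phi_u(\tau)-B^\top(t)A^{-1}(t)\phi_d(\tau)\big\|^2d\tau$$
is bounded. Here $e^{\beta\tau}\phi_u$ is square integrable, and $A$ and $A^{-1}$ are bounded. For $t\ge T$, the matrix $\int_0^te^{2\beta\tau}\phi_d\phi_d^\top d\tau$ lies between positive multiples of $e^{2\beta t}I$. The displayed integral is therefore bounded if and only if $e^{\beta t}B(t)$ is bounded. This is the second condition in (9). ∎

### F. Proof of Theorem 5

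**Step 1:** Find the subspace. This is the classical spectral-line argument [17]. The Laplace transform of $\phi^\top v$ is
$$\frac{p_v\,\nu}{wf\pi},\qquad p_v=v_uf+v_yb,$$
where $v_u$ and $v_y$ are the polynomials of degree less than $n_F$ whose coefficients are the two halves of $v$. By coprimeness, $v\mapsto p_v$ is a bijection onto the polynomials of degree less than $2n_F$.

The signal $\phi^\top v$ tends to zero exactly when $\pi$ divides $p_v$. These vectors form a subspace of dimension $2n_F-2k>0$. Let $\Phi$ be the orthogonal projection with this kernel.

The regressor is a trigonometric sum plus exponentially decaying modes, so it satisfies Assumption 1. As $T\to\infty$, the averages $T^{-1}\int_t^{t+T}\phi\phi^\top d\tau$ converge, uniformly in $t$, to a matrix with kernel $\operatorname{Ker}\Phi$. Hence $\phi$ is PPE up to a transient.

**Step 2:** Find the decay rate. The linear combinations of the entries of $\psi$ have transforms $h\nu/(wf)$, where $h$ ranges over the polynomials of degree less than $2n_F-2k$. All their poles have real part at most $-\sigma$, and this value is attained for $h=1$. In particular $\psi\not\equiv0$, so $\phi$ is not PPE.

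For $\gamma<\sigma$, the signal $e^{\gamma t}\psi$ belongs to $L^1\cap L^2$. For $\gamma\ge\sigma$, it belongs to neither space. Indeed, membership in $L^1$ or $L^2$ would bound the transform of $\psi$ on $\operatorname{Re}s>-\sigma$ by a constant or by $c(\operatorname{Re}s+\sigma)^{-1/2}$, respectively. Either bound excludes a pole with real part $-\sigma$.

Thus (C1) and (9) each hold exactly when $\beta<\sigma$, and (C2) holds exactly when $\beta<2\sigma$. Theorems 1, 2, and 4 complete the proof. ∎
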